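# Strictly Constrained Sampling from Multimodal Priors via Brownian Lagrange Multipliers

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model of a physical system often has to be conditioned, after training, on exact nonlinear constraints. The sampler must return a feasible point and give each mode of the prior its correct conditional weight. We prove that this is possible in polynomial time under three conditions. The prior is an unknown mixture of polynomially many well-conditioned log-concave laws. The constraint values come from a state drawn from the prior. The constraints are smooth and, at typical points, nondegenerate and weakly curved. The number of non-convex constraints may be nearly linear in the dimension, and no isoperimetric inequality or warm start is assumed. The algorithm needs prior samples, a score with inverse-polynomial $L^2$ error, and one final projection. It runs Langevin particles on an augmented Lagrangian whose multiplier is a Brownian motion. For arbitrary priors, we also characterize, up to polynomial factors, the number of particles needed to track this path on average over the constraint values. For atypical values, one energy constraint can require exponentially many queries.

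## 1 Introduction

Learned priors are increasingly used to reconstruct physical fields from partial information. Some of this information is exact: a mass, an energy, a spectrum, or a discretized equation of motion. It is often supplied only at prediction time, so it must be imposed by the sampler.

Blanke et al. (2025) ask for a training-free sampler that is both strictly feasible and unbiased. Their algorithm, CASAL, combines Langevin steps, projections and a dual variable. Their experiments involve non-convex constraints and a bimodal prior, for which they find that an increasing penalty helps. Their convergence analysis assumes a convex potential and a convex constraint set.

Two obstacles separate these settings. First, a mode that dominates the conditional law can be exponentially unlikely at intermediate penalties, so annealing loses it. Second, a non-convex constraint can break one mode into many pieces. Convexity arguments cannot exclude this, because a large penalty on a curved constraint is non-convex even near typical points.

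**Contributions.** We replace dual ascent by a Brownian multiplier, and measure error on average over constraint values generated by the prior.

- For any prior and any bounded constraint map, the number of particles needed to track the annealing path is determined, up to polynomial factors, by how widely the moves spread from a typical point (Theorem 1). No lower bound on mode weights is required.
- Under polynomial regularity and nondegeneracy bounds, unadjusted Langevin steps and one projection turn this into a strictly feasible sampler (Theorem 2).
- Weakly curved constraints do not break up the components of a well-conditioned log-concave mixture, however large the polynomial penalty (Theorem 3). This gives our main result, a polynomial-time sampler (Theorem 4).

For example, the main result allows prescribing the energies of $d/\operatorname{polylog}(d)$ disjoint blocks of equal size, for mixtures with bounded condition number. We have not optimized the degree of the polynomial, which is large.

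## 2 Problem formulation of strictly constrained sampling

**Target distribution.** Let $X\sim p=e^{-f}$ on $\mathbb R^d$. Let $h:\mathbb R^d\to\mathbb R^m$, with $m\le d$ and Jacobian $J$. Write $\mathcal C_y=\{x:h(x)=y\}$, and let $p_y$ be the law of $X$ given $h(X)=y$.

As in data assimilation, the sampler receives the values $Y=h(X)$ of a hidden state. It must return $\hat X\in\mathcal C_Y$, and its error is
$$\mathcal E=\mathbb E_Y\,\mathrm{TV}\big(\mathrm{Law}(\hat X\mid Y),\,p_Y\big).$$

**Access to the model.** The sampler can evaluate $h$, $J$ and a nearest-point projection $P_{\mathcal C_y}$. It can draw from a law $\hat p$ and evaluate a score estimate $\hat s$, where
$$\mathrm{TV}(\hat p,p)\le\varepsilon_0,\qquad \mathbb E_p|\hat s+\nabla f|^2\le\varepsilon_0^2 .$$

The average over $Y$ cannot be replaced by a worst case.

**Proposition 1** [Atypical values]. For large $d$, there is a family of smooth potentials with minimizer $0$ and $I\preceq\nabla^2f\preceq5I$ with the following property. Sampling the conditional law on $\{|x|^2=d\}$ within total variation $1/2$, for every member of the family, requires $e^{\Omega(d)}$ prior samples or evaluations of $(f,\nabla f)$.

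Typical values do not rescue ordinary penalty annealing.

**Example 2.1** [A penalty loses the right mode]. Let $h$ return the first $m$ coordinates. Take an equal mixture of two Gaussians, far apart in another coordinate, under which $h(X)$ has laws $\mathcal N(0,I)$ and $\mathcal N(0,I/4)$. Under $p\,e^{-\rho|h-y|^2/2}$, the component with variance $v$ has weight proportional to
$$(v+1/\rho)^{-m/2}\exp\Big(-\frac{|y|^2}{2(v+1/\rho)}\Big).$$
If $X$ comes from the first component, then $|Y|^2\approx m$. For large $m$, that component has weight at most $e^{-0.06m}$ at $\rho=4/3$, and at least $1-e^{-0.8m}$ at $\rho=\infty$.

**Notation.** Fix $b\ge5$ and an integer size parameter $N\ge d$, assumed sufficiently large. The constant $C$ depends only on $b$ and may change between lines. Matrix norms are operator norms unless marked $F$. For a signed measure, $\|\nu\|$ is the total mass of $|\nu|$ and $\nu_+$ is its positive part. The letters $\xi,\xi',\xi''$ and $\gamma$ denote independent standard Gaussian vectors in $\mathbb R^d$ and $\mathbb R^m$, respectively.

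## 3 Brownian augmented Langevin sampling

### 3.1 A random multiplier

Let $\rho_t=t\delta$ for $0\le t\le n$, and let $\lambda_t$ be a standard Brownian motion in $\mathbb R^m$ evaluated at time $\rho_t$. Define
$$\phi_t(x)=\lambda_t\cdot(h(x)-Y)+\frac{\rho_t}{2}|h(x)-Y|^2,\qquad V_t=f+\phi_t,\qquad \mu_t\propto e^{-V_t}.$$
Put $U_t=\rho_tY-\lambda_t$. Up to an additive constant, $\phi_t=-U_t\cdot h+\rho_t|h|^2/2$. Bayes' rule therefore gives
$$\mu_t=\mathrm{Law}(X\mid U_1,\dots,U_t).\tag{1}$$

The weights of the components of a mixture are now martingales. When the weight of a component first falls below $\epsilon$, the conditional probability that it generated $X$ is at most $\epsilon$. With $k$ components, the correct one thus ever falls below $\epsilon$ with probability at most $k\epsilon$. This removes the obstruction of Example 2.1.

### 3.2 The algorithm

> **Algorithm 1** Brownian augmented Langevin sampling
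>
> **input** constraint values $Y$, increment $\delta$, stages $n$, particles $M$, steps $T$, step size $\tau$
>
> **initialize** independent particles $x^1,\dots,x^M\sim\hat p$, and $\lambda_0=0$
>
> **for** $t=1,\dots,n$
> 1. Draw $\lambda_t\sim\mathcal N(\lambda_{t-1},\delta I)$.
> 2. Resample $M$ particles independently, with probabilities proportional to $e^{\phi_{t-1}(x^i)-\phi_t(x^i)}$.
> 3. Move each particle by $T$ steps of $x\leftarrow x+\tau(\hat s(x)-\nabla\phi_t(x))+\sqrt{2\tau}\,\xi$, with fresh noise.
>
> **output** $\hat X=P_{\mathcal C_Y}(x^1)$

Inside the loop, $h$ is multiplied by a smooth cutoff equal to $1$ for $|x|\le3N$ and to $0$ for $|x|\ge4N$. The analysis uses this truncated map. Appendix A.3 accounts for the difference.

**Connection with variable splitting.** Let $G_t$ be the Markov kernel that draws $u=x+\sqrt\tau\xi$ and then draws $x'$ with density proportional to $\mu_t(x')e^{-|x'-u|^2/2\tau}$. This is the split Gibbs, or proximal, sampler (Vono et al., 2019; Lee et al., 2021). It is reversible for $\mu_t$. Each Langevin step of Algorithm 1 approximates $G_t$.

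## 4 Non-asymptotic convergence analysis

Proofs are in Appendix A.

### 4.1 Arbitrary priors

Consider first an ideal version of Algorithm 1. It starts from $p$ and replaces step 3 by any $\mu_t$-invariant kernel $K_t$ determined by $U_1,\dots,U_t$.

**Definition 1** [Shattering profile]. For $\Lambda\ge1$, let
$$\mathrm{sh}_t(\Lambda)=\mathbb E\,\big\|\big(K_t(X,\cdot)-\Lambda\mu_t\big)_+\big\|.$$

The profile is small when a move from the hidden state spreads over a fraction $1/\Lambda$ of the posterior. For instance, it vanishes if $K_t$ equilibrates within each of $\Lambda$ wells of equal mass, even if it never crosses between them.

Write $\ell_t(x)=\exp\big((U_t-U_{t-1})\cdot h(x)-\delta|h(x)|^2/2\big)$, which is proportional to the resampling weight. Let $Z_t=\int\ell_1\cdots\ell_t\,dp$. Its particle estimate $\hat Z_t$ is the product, over stages $i\le t$, of the empirical means of $\ell_i$ before resampling. Let $\hat\mu_t$ be the law of a new particle at stage $t$, given $U_1,\dots,U_t$ and all earlier particles. Set
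$$\mathrm{err}_t=\mathbb E\,\big\|(\hat Z_t/Z_t)\,\hat\mu_t-\mu_t\big\|.$$
This controls both estimates: $\mathbb E|\hat Z_t/Z_t-1|\le\mathrm{err}_t$ and $\mathbb E\|\hat\mu_t-\mu_t\|\le2\,\mathrm{err}_t$.

**Theorem 1** [Number of particles]. Let $p$ be any probability measure and let $h$ be measurable, with $\delta\sup|h|^2\le1$. For all $t\ge1$ and $\Lambda\ge1$, the ideal algorithm satisfies
$$\mathrm{sh}_t(\Lambda)-\frac M\Lambda\ \le\ \mathrm{err}_t\ \le\ 2\sum_{i=1}^t\Big(\sqrt{\frac\Lambda M}+\mathrm{sh}_i(\Lambda)\Big).$$

Errors thus accumulate additively, although individual modes may be reweighted by exponential factors. Over polynomially many stages, polynomially many particles achieve every inverse-polynomial accuracy exactly when the profile does so at polynomial $\Lambda$.

**Assumption 1** [Regularity]. The maps $f$ and $h$ are smooth. The derivatives of $f$ of orders $1,2$ and of $h$ of orders $0,\dots,4$ have norm at most $(N+|x|)^b$. Moreover, $\mathbb P(|X|>r)\le e^{-r}$ for $r\ge2N$, and $\mathbb P(\sigma_{\min}(J(X))<N^{-b})\le N^{-2}$.

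From now on, $K_t=G_t^T$, $\delta=N^{-a}$ and $n=N^{2a}$, where $a$ is a large integer depending only on $b$.

**Theorem 2** [Strictly feasible sampling]. Under Assumption 1, for all $M,T,\Lambda\ge1$ and $\tau\le1/N$, Algorithm 1 returns a point of $\mathcal C_Y$ and
$$\mathcal E\le \frac{C}{N^{2}}+N^C\Big(\sqrt{\Lambda/M}+\max_t\mathrm{sh}_t(\Lambda)\Big)+N^CM\Big(\varepsilon_0+\sqrt{T\tau(\tau+\varepsilon_0^2)}\Big).$$

### 4.2 Multimodal priors and weakly curved constraints

**Assumption 2** [Mixture prior]. We have $p=\sum_{j=1}^kw_jp_j$, where each $p_j=e^{-f_j}$ is a smooth probability density with $I\preceq\nabla^2f_j\preceq\kappa I$. Each $f_j$ has its minimizer in the ball of radius $N$, and $k,\kappa\le N$.

The weights are arbitrary. The components may overlap or be far apart, and the algorithm does not know them.

**Assumption 3** [Weak curvature, with constants $q,c$]. For each $j$, there are an $m\times m$ matrix $L$ with $\|L\|\le N^b$ and numbers $\sigma\ge0$ and $0\le\beta\le N$ such that
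$$\sigma(\sqrt\kappa+\beta\log N)\le c.$$
For $\tilde h=Lh$ and $X\sim p_j$, the following hold with probability at least $1-N^{-q}$:

1. $D\tilde h(X)\,D\tilde h(X)^\top\succeq I$;
2. $\|\nabla^2(\gamma\cdot\tilde h)(X)\|\le\sigma$;
3. $\|\partial_\xi D\tilde h(X)\|\le\beta$ and $\|\partial_\xi\nabla^2(\gamma\cdot\tilde h)(X)\|\le\beta\sigma$.

The main condition is the second: a random multiplier barely perturbs the Hessian at a random point. All three concern the unconstrained prior, and nothing is assumed about the connectivity of $\mathcal C_y$. The algorithm does not use $L$. For $q\ge2$, Assumptions 2 and 3 imply all of Assumption 1 except the smoothness and growth conditions on $h$.

**Theorem 3** [No shattering]. For every $D\ge1$ there are $q,c>0$, depending only on $b$ and $D$, with the following property. Under Assumptions 1–3, for $N$ large enough in terms of $b,D$, and for all $t\le n$ and $\tau\le1/N$,
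$$\mathrm{sh}_t(\Lambda)\le\frac k\Lambda+N^{-D}+CN\sqrt{\frac{\log(1/\tau)}{T\tau}}.$$

At the hidden state, $\nabla^2V_t$ contains the term $\sqrt{\rho_t}\,\nabla^2(\gamma\cdot h)$, which can be large and indefinite. The proof works instead in the metric $I+\rho_tJ^\top J$, where this growth cancels. What remains is the divergence of a matrix-valued field, which we bound in operator norm. Identity (1) then turns positive curvature at typical points into global mixing within each component.

**Theorem 4** [Polynomial-time strictly constrained sampling]. For every $b$ there are $q,c,C>0$ with the following property. Suppose that Assumptions 1–3 hold, that $N$ is large enough, and that $\varepsilon_0\le N^{-C}$. Then Algorithm 1, with parameters depending only on $N$ and $b$, returns $\hat X\in\mathcal C_Y$ with
$$\mathbb E_Y\,\mathrm{TV}\big(\mathrm{Law}(\hat X\mid Y),p_Y\big)\le1/N.$$
It uses one projection and at most $N^C$ prior samples, arithmetic operations, and evaluations of $\hat s$, $h$ and $J$.

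## 5 Application to physical constraints

We verify Assumption 3 in several settings. Throughout, the prior satisfies Assumption 2 and $h$ satisfies the smoothness and growth conditions of Assumption 1.

### 5.1 Quadratic invariants

Let each $h_i$ be a polynomial of degree at most two. Fix a component, and suppose that $\mathbb E_{p_j}[JJ^\top]\succeq N^{-b}I$. Normalize the constraints by $\tilde h=(\mathbb E_{p_j}[JJ^\top])^{-1/2}h$. Put
$$A_i=\nabla^2\tilde h_i,\qquad A(\theta)=\sum_i\theta_iA_i,\qquad \bar J=\mathbb E_{p_j}D\tilde h,$$
$$\varsigma^2=\Big\|\sum_iA_i^2\Big\|+\max_{|\theta|=1}\|\bar JA(\theta)\|_F^2.$$
Since $\mathrm{Cov}(p_j)\succeq I/\kappa$ by the Cramér–Rao inequality, we have $\|A(\theta)\|_F^2\le\kappa|\theta|^2$. Also $\|\bar J\|\le1$.

**Proposition 2** [Quadratic constraints]. For all $q,c$ there is $c'>0$ such that, for large $N$, Assumption 3 holds if $\varsigma\le c'/(\sqrt\kappa\log^2N)$ for every component.

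**Example 5.1** [Mass and energy]. Suppose that every nonzero combination $A$ of the Hessians satisfies $\|A\|_F^2\ge r\|A\|^2$. Then $\varsigma^2\le2m\kappa/r$, so $r\ge C\kappa^2m\log^4N$ suffices. For the mass and energy constraints of Blanke et al. (2025), $m=2$ and $r=d$.

**Example 5.2** [Energy spectrum]. Let $h_i(x)=|\Pi_ix|^2/2$, where the $\Pi_i$ project onto mutually orthogonal subspaces of dimension at least $r$, such as Fourier shells. Then $A_i=\Pi_i/\sqrt{e_i}$ with $e_i=\mathbb E_{p_j}|\Pi_iX|^2\ge r/\kappa$, and hence $\varsigma^2\le2\kappa/r$. Theorem 4 applies when $r\ge C\kappa^2\log^4N$. This allows order $d/(\kappa^2\log^4N)$ non-convex constraints.

### 5.2 Weakly nonlinear discretized equations

Let $h(x)=Bx+g(x)$ with $BB^\top\succeq4I$. Suppose that each $g_i$ depends on boundedly many coordinates, and that each coordinate enters boundedly many $g_i$. Let the partial derivatives of $g$ of orders $1$ to $3$ be at most $\omega$ in absolute value.

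The matrices in conditions 2 and 3 of Assumption 3 have boundedly many nonzero entries per row and column. All entries of $\gamma$ and $\xi$ are $O(\sqrt{\log N})$ with the required probability. We may therefore take $L=I$, $\sigma\asymp\omega\sqrt{\log N}$ and $\beta\asymp\sqrt{\log N}$. Theorem 4 applies, for any $m\le d$, when $\omega\le c'/(\sqrt\kappa\log^2N)$. Here $c'$ depends on $b$ and the sparsity.

## 6 Related work

**Constrained sampling.** Chamon et al. (2024) enforce constraints in expectation by primal-dual Langevin dynamics. Guarantees for non-convex sets, such as those of Jeon et al. (2025) and Vempala and Wibisono (2026), assume a functional inequality for the constrained target. Our hypotheses concern only the prior and derivatives of the constraints. The matrix $\sum_iA_i^2$ appears in Barvinok and Rudelson (2021). They prove solvability of a quadratic system, at its mean right-hand side, when this matrix has norm at most a small constant times $1/m$.

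**Posterior sampling.** The closest algorithm is that of Xun et al. (2025), who anneal by adding coupled noise to the observation. Identity (1) expresses their path through a multiplier, and is a form of stochastic localization (Eldan, 2013). They treat noisy linear measurements with $L^4$-accurate scores, for priors that are log-concave, or locally so given a warm start. We treat exact nonlinear constraints and multimodal priors. Some restriction on the prior is needed under cryptographic assumptions (Gupta et al., 2024). For nonlinear inverse problems, Nickl and Wang (2024) obtain polynomial bounds from a warm start.

**Multimodal sampling.** Algorithm 1 is a sequential Monte Carlo sampler (Del Moral et al., 2006). Bounds for such samplers on multimodal targets depend on controlling mode weights along the path (Paulin et al., 2019; Lee and Santana-Gijzen, 2024). Example 2.1 is an instance of the persistence obstruction of Woodard et al. (2009). Theorem 1 removes this dependence on average over the data, using the reference measure of nonlinear filtering (Zakai, 1969). Huang et al. (2024) analyze annealing through weak Poincaré inequalities. They and Koehler et al. (2024) show that samples from a mixture can initialize Langevin dynamics for that same mixture. Here no samples of the conditional law are available.

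**Proof techniques.** Lemma 3 is a variant of Meyer's divergence inequality (Meyer, 1984), for non-Gaussian measures and with a logarithmic loss. Lemma 5 uses Bernstein's cutoff method. The entropy step in Appendix A.7 follows an idea used for random walks by Benjamini et al. (2015).

## 7 Conclusion

A Brownian multiplier turns the augmented Lagrangian path into a sequence of posteriors. Along this path, shattering is the only obstruction to tracking by polynomially many particles, and weakly curved constraints do not shatter a well-conditioned log-concave mixture. This gives strict feasibility and correct mode weights for typical constraint values.

The results concern Algorithm 1 and do not establish convergence of CASAL itself. Inequality constraints, the removal of the logarithms in Assumption 3, and practical running-time exponents remain open.

## References

- D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
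- A. Barvinok, M. Rudelson. When a system of real quadratic equations has a solution. arXiv:2106.08119, 2021.
- I. Benjamini, H. Duminil-Copin, G. Kozma, A. Yadin. Disorder, entropy and harmonic functions. *Ann. Probab.*, 2015.
- M. Blanke, Y. Qu, S. Shamekh, P. Gentine. Strictly constrained generative modeling via split augmented Langevin sampling. arXiv:2505.18017, 2025.
- L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.
- L. Chamon, M. R. Karimi, A. Korba. Constrained sampling with primal-dual Langevin Monte Carlo. *NeurIPS*, 2024.
- P. Del Moral, A. Doucet, A. Jasra. Sequential Monte Carlo samplers. *J. R. Stat. Soc. B*, 2006.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.
- S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. *ICML*, 2024.
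- B. Huang, S. Mohanty, A. Rajaraman, D. X. Wu. Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses. arXiv:2411.09075, 2024.
- K. Jeon, M. Muehlebach, M. Tao. Fast non-log-concave sampling under nonconvex equality and inequality constraints with landing. arXiv:2510.22044, 2025.
- F. Koehler, H. Lee, T.-D. Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. Preprint, 2024.
- H. Lee, M. Santana-Gijzen. Convergence bounds for sequential Monte Carlo on multimodal distributions using soft decomposition. Preprint, 2024.
- Y. T. Lee, R. Shen, K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.
- P.-A. Meyer. Transformations de Riesz pour les lois gaussiennes. *Séminaire de Probabilités XVIII*, 1984.
- R. Nickl, S. Wang. On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms. *J. Eur. Math. Soc.*, 2024.
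- D. Paulin, A. Jasra, A. Thiery. Error bounds for sequential Monte Carlo samplers for multimodal distributions. *Bernoulli*, 2019.
- G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- S. Vempala, A. Wibisono. The geometry of efficient nonconvex sampling. arXiv:2603.25622, 2026.
- M. Vono, N. Dobigeon, P. Chainais. Split-and-augmented Gibbs sampler. *IEEE Trans. Signal Process.*, 2019.
- D. Woodard, S. Schmidler, M. Huber. Sufficient conditions for torpid mixing of parallel and simulated tempering. *Electron. J. Probab.*, 2009.
- Z. Xun, S. Gupta, E. Price. Posterior sampling by combining diffusion models with annealed Langevin dynamics. arXiv:2510.26324, 2025.
- M. Zakai. On the optimal filtering of diffusion processes. *Z. Wahrsch. Verw. Gebiete*, 1969.

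## Appendix A Proofs

### A.1 Proof of Proposition 1

Choose a smooth $\psi$ that vanishes on $(-\infty,1]$, with $0\le\psi''\le3/4$ and $\psi(r)\ge\frac38(r-2)_+^2$. For a unit vector $e$, put
$$f_e(x)=\tfrac12|x|^2-\psi(e\cdot x-|x|/10).$$
Differentiating gives $\frac14I\preceq\nabla^2f_e\preceq\frac54I$. Outside the cone $\{e\cdot x>|x|/10\}$, we have $f_e=|x|^2/2$.

For a uniform direction, $z=e\cdot x/|x|$ has density $O(\sqrt d)(1-z^2)^{(d-3)/2}$. Integrating $e^{-f_e}$ over the radius multiplies the Gaussian mass by at most $(1-3z^2/4)^{-d/2}$. The cone therefore has prior mass $e^{-\Omega(d)}$, and the prior is within $e^{-\Omega(d)}$ of the standard Gaussian.

On the sphere $|x|=2\sqrt d$, the cap $\{z\ge1/2\}$ has relative area at least $e^{-0.15d}$ and weight $e^{\psi}\ge e^{0.23d}$. So the conditional law gives the cone mass $1-e^{-\Omega(d)}$.

Draw $e$ uniformly, and run the algorithm with Gaussian samples and the oracle for $|x|^2/2$. Each query, and the output, lies in the cone with probability $e^{-\Omega(d)}$. With $e^{c_0d}$ queries and samples, for a small $c_0>0$, this run agrees with the true run with probability $1-o(1)$. The true output then misses the cone with probability $1-o(1)$. Rescaling $x$ by $1/2$ finishes the proof. ∎

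### A.2 Proof of Theorem 1

Let $\mathbb P_0$ make the increments of $U_t$ independent $\mathcal N(0,\delta I)$ vectors, keeping the law of the particles given $U$ unchanged. Up to stage $t$, the law of $U$ and the particles under $\mathbb P$ has density $Z_t$ relative to $\mathbb P_0$. For each $x$,
$$\mathbb E_0\ell_t(x)=1,\qquad \mathbb E_0\ell_t(x)^2=e^{\delta|h(x)|^2}\le e.$$
Put $\nu_t=Z_t\mu_t$ and $\hat\nu_t=\hat Z_t\hat\mu_t$, with $\nu_0=\hat\nu_0=p$. Then $\mathrm{err}_t=\mathbb E_0\|\hat\nu_t-\nu_t\|$.

The particles $x^i$ entering stage $t$ are conditionally independent with law $\hat\mu_{t-1}$. With $\alpha_i=\hat Z_{t-1}\ell_t(x^i)/M$,
$$\hat\nu_t=\sum_i\alpha_iK_t(x^i,\cdot).$$
Averaging over these particles gives $(\ell_t\hat\nu_{t-1})K_t$, while invariance gives $\nu_t=(\ell_t\nu_{t-1})K_t$. By induction, $\mathbb E_0[\hat\nu_t\mid U]=\nu_t$. Hence $\mathbb E_0\hat Z_t=1$, and for every bounded $\varphi$ determined by $U_1,\dots,U_t$,
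$$\mathbb E_0\sum_i\alpha_i\varphi(x^i)=\mathbb E_0\nu_t(\varphi)=\mathbb E\,\mu_t(\varphi).\tag{2}$$

*Upper bound.* Write
$$\hat\nu_t-\nu_t=\big(\ell_t(\hat\nu_{t-1}-\nu_{t-1})\big)K_t+\zeta_t,$$
where $\zeta_t$ is the centered sampling error. Markov kernels contract $\|\cdot\|$, and under $\mathbb P_0$ the function $\ell_t$ is independent of the past. So the first term has expected norm at most $\mathrm{err}_{t-1}$.

Decompose $K_t(x,dz)=g(x,z)\mu_t(dz)+r(x,dz)$, where $r(x,\cdot)=(K_t(x,\cdot)-\Lambda\mu_t)_+$. Then $0\le g\le\Lambda$ and $\int g(x,z)^2\mu_t(dz)\le\Lambda$.

By Cauchy–Schwarz and conditional independence, the part of $\zeta_t$ coming from $g$ has conditional expected norm at most
$$\hat Z_{t-1}\sqrt{\Lambda\,\hat\mu_{t-1}(\ell_t^2)/M}.$$
By Jensen's inequality, its expectation is at most $\sqrt{e\Lambda/M}$. By (2), the part coming from $r$ has expected norm at most $2\,\mathrm{sh}_t(\Lambda)$. Summing over stages proves the bound.

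*Lower bound.* By (2), $\mathrm{sh}_t(\Lambda)=\mathbb E_0\sum_i\alpha_i\|r(x^i,\cdot)\|$. The indices with $\alpha_i<Z_t/\Lambda$ contribute at most $M/\Lambda$. For the others,
$$\alpha_ir(x^i,\cdot)\le\big(\alpha_iK_t(x^i,\cdot)-\nu_t\big)_+.$$
These measures sum to at most $(\hat\nu_t-\nu_t)_+$, because $\sum_i(u_i-v)_+\le(\sum_iu_i-v)_+$ for nonnegative numbers. ∎

### A.3 Proof of Theorem 2

From here on, $h$ is the truncated map, so its derivatives of orders $0$ to $4$ are bounded by $N^C$. Let $O=\{x:|x|\le2N,\ \sigma_{\min}(J(x))\ge N^{-b}\}$. Then $p(O^c)\le2N^{-2}$.

**Lemma 1** [Small projections]. There is $a_0=a_0(b)$ such that the following holds for $|v|\le N^{-a_0}$. Each $x\in O$ has a unique projection $\Phi_v(x)$ onto $\mathcal C_{h(x)+v}$, and $|\Phi_v(x)-x|\le1$. However $\Phi_v$ is defined outside $O$,
$$\mathrm{TV}(\Phi_v(X),X)\le3N^{-2},\qquad\mathrm{TV}(Y+v,Y)\le5N^{-2}.$$

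*Proof.* Put $J_*(x,z)=\int_0^1J(x+s(z-x))\,ds$ and $F(x,z)=J(z)^\top\big(J_*(x,z)J(z)^\top\big)^{-1}$. There is $r=N^{-C}$ such that $F$ and its first derivatives are bounded by $N^C$ whenever $x$ is within $r$ of $O$ and $|z-x|\le r$.

For $a_0$ large, $z\mapsto x+F(x,z)v$ is a contraction of the ball of radius $r$ about $x$. Its fixed point satisfies $h(z)-h(x)=J_*(z-x)=v$. Any nearest point of $\mathcal C_{h(x)+v}$ therefore lies in this ball. By Lagrange's rule, it solves the same fixed-point equation. Thus the fixed point is $\Phi_v(x)$, and on the $r$-neighborhood of $O$,
$$|\Phi_v(x)-x|+\|D\Phi_v(x)-I\|\le N^C|v|.$$

Two points of $O$ with the same image are within $r$ of each other, and the derivative bound forces them to coincide. By change of variables and the bound on $\nabla f$, the image of $1_Op$ has density at most $(1+N^{-2})p$, for $a_0$ large. This gives the first estimate. The second follows because $h\circ\Phi_v=h+v$ on $O$. ∎

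*The final projection.* Take $a\ge2a_0+4$, large enough also that $\delta\sup|h|^2\le1$. Put $s=\rho_n^{-1/2}$. Then $\bar Y=U_n/\rho_n=Y+sW$, with $W$ standard Gaussian and independent of $X$.

Suppose first that the last particle $X'$ has conditional law exactly $\mu_n$. By (1), $\bar Y=h(X')+sW'$, where $X'\sim p$ and $W'$ is an independent standard Gaussian.

Lemma 1 shows that $(W,\bar Y)$ is within $CN^{-2}$ of the product of its marginals. The pair $(X',W')$ is generated from $\bar Y$ alone. So, at a cost of $CN^{-2}$ in total variation, we may take $W$ independent of $(X',W')$.

Now $Y=h(X')+s(W'-W)$, so the output is $\Phi_{s(W'-W)}(X')$. By Lemma 1, its law is within $CN^{-2}$ of $p$. Since $h(\hat X)=Y$, the pair $(\hat X,Y)$ is within $CN^{-2}$ of $(X,Y)$. This distance equals $\mathcal E$.

Truncating $h$ changes $Y$ with probability at most $e^{-2N}$. It does not change the projection when $X'\in O$ moves by at most $1$. Thus truncation costs another $CN^{-2}$. Replacing $X'$ by the last particle of the ideal algorithm costs at most $\mathrm{err}_n$.

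*Discretization and score error.* Put $\hat v=\hat s-\nabla\phi_t$. A Langevin step can be generated by drawing $u=x+\sqrt\tau\xi$ and then $x'\sim\mathcal N(u+\tau\hat v(x),\tau I)$. By the Gaussian logarithmic Sobolev inequality, the relative entropy of the second half of $G_t$ with respect to this Gaussian is at most
$$\tfrac\tau2\,\mathbb E\big[\,|\nabla V_t(x')+\hat v(x)|^2\ \big|\ x,u,U_t\big],$$
where $x'$ is drawn by $G_t$.

Start $G_t$ from $\mu_t$ and average over $U_t$. Then $x$ and $x'$ both have law $p$, and $u-x$ and $u-x'$ both have law $\mathcal N(0,\tau I)$. Also $\|\nabla^2V_t(z)\|\le(N+|z|+|U_t|)^C$. The averaged entropy is therefore at most $N^C\tau(\tau+\varepsilon_0^2)$.

Let $e_t(x)$ be the total variation distance between $G_t^T(x,\cdot)$ and $T$ actual steps from $x$. The chain rule and Pinsker's inequality give
$$\mathbb E\,\mu_t(e_t)\le N^C\sqrt{T\tau(\tau+\varepsilon_0^2)}.$$

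Couple the actual and ideal algorithms until they first disagree. They disagree at initialization with probability at most $M\varepsilon_0$. By (2), they first disagree at stage $t$ with probability at most
$$\mathbb E\min\Big\{1,\ \frac M{\hat Z_t}\sum_i\alpha_ie_t(x^i)\Big\}\le\mathbb P(\hat Z_t<Z_t/2)+2M\,\mathbb E\mu_t(e_t).$$
The first term on the right is at most $2\,\mathrm{err}_t$. Sum over $t$ and apply Theorem 1. ∎

### A.4 A divergence inequality in operator norm

In Appendices A.4–A.6, the prior is a single component $p=e^{-f}$ from Assumption 2. Fix $\eta$ equal to a negative power of $N$. Constants written $C$ do not depend on this power.

For a random matrix $Z$, define the norm
$$[\![Z]\!]=\inf_{r\ge0}\big\{r+\eta^{-1}\mathbb E(\|Z\|-r)_+\big\}.$$
The following properties come directly from the definition.

- $\mathbb P(\|Z\|>2[\![Z]\!])\le\eta$ and $[\![Z]\!]\le\eta^{-1}\mathbb E\|Z\|$.
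- The norm is monotone in convex order, so conditional expectation contracts it.
- If $\mathbb E\|Z\|^2\le N^C$ and $\mathbb P(\|Z\|>r)\le CN^{-q}$, then $[\![Z]\!]\le r+N^{-3}$ for $q$ large enough in terms of $\eta$.

We also use *Gaussian contraction*. If $H$ is linear and $\|B\|\le r$, then $H(B\xi)$ is dominated by $rH(\gamma)$ in convex order. Indeed, adding an independent centered Gaussian to $B\xi$ gives the law of $r\gamma$.

**Lemma 2** [Maurey–Pisier inequality]. Let $X$ be $\alpha$-strongly log-concave. Let $F$ be a smooth matrix-valued map whose derivative grows polynomially. Then $F(X)-\mathbb EF(X)$ is dominated in convex order by $\frac{\pi}{2\sqrt\alpha}\partial_\xi F(X)$.

*Proof.* The standard Gaussian case is Theorem 2.2 of Pisier (1986). By Caffarelli (2000), $X$ is the image of a standard Gaussian under an $\alpha^{-1/2}$-Lipschitz map. Apply the Gaussian case to the composition, and then use Gaussian contraction. ∎

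For a field $S=(S^1,\dots,S^d)$ of matrices, write
$$S[v]=\sum_lv_lS^l,\qquad \operatorname{div}_fS=\sum_l\partial_lS^l-S[\nabla f].$$

**Lemma 3** [Divergence inequality]. Suppose that $S$ and its first two derivatives are bounded by $N^C$. Put $\alpha_0=[\![S(X)[\xi]]\!]$ and $\alpha_1=[\![\partial_{\xi'}S(X)[\xi]]\!]$. Then
$$[\![\operatorname{div}_fS(X)]\!]\le C\sqrt\kappa\,\alpha_0+C\log(N/\eta)\,\alpha_1+1/N.$$

*Proof.* Let $W_s$ be an independent Brownian motion in $\mathbb R^d$. Put $X_s=X+W_s$, $Z=\operatorname{div}_fS(X)$ and $E_s=\mathbb E[Z\mid X_s]$. Integration by parts gives
$$E_s=-s^{-1}\mathbb E\big[S(X)[W_s]\mid X_s\big].\tag{3}$$
In particular, $[\![E_{1/\kappa}]\!]\le\sqrt\kappa\,\alpha_0$.

To compare two scales, let $\bar S=\mathbb E[S(X)\mid X_{2s}]$. Given $X_{2s}$, apply (3) to $S-\bar S$. This yields $E_s=-\mathbb E[\Xi\mid X_s,X_{2s}]$, where
$$\Xi=s^{-1}(S(X)-\bar S)[W_s]+\bar S[\nabla f(X)].$$
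Hence $[\![E_s-E_{2s}]\!]\le[\![\Xi-\mathbb E[\Xi\mid X_{2s}]]\!]$.

Given $X_{2s}=y$, the pair $(X,W_s)$ has potential $f(x)+|w|^2/2s+|y-x-w|^2/2s$, which is $1/(3s)$-strongly convex. Lemma 2 therefore gives
$$[\![E_s-E_{2s}]\!]\le C\sqrt s\,\Big(s^{-1}[\![\partial_{\xi'}S(X)[W_s]]\!]+s^{-1}[\![(S(X)-\bar S)[\xi'']]\!]+[\![\bar S[\nabla^2f(X)\xi']]\!]\Big).$$

The first norm on the right equals $\sqrt s\,\alpha_1$. The second is at most $C\sqrt s\,\alpha_1$, by Lemma 2 conditionally on $(X_{2s},\xi'')$. The third is at most $\kappa\alpha_0$, by Gaussian contraction and Jensen's inequality. Thus
$$[\![E_s-E_{2s}]\!]\le C(\alpha_1+\kappa\sqrt s\,\alpha_0).$$

Finally, Lemma 2 conditionally on $X_s$ gives $[\![Z-E_s]\!]\le\sqrt s\,N^C/\eta$. Sum over $s=2^{-i}/\kappa$ for $1\le i\le C\log(N/\eta)$. ∎

### A.5 Curvature at the hidden state

Fix $t$, and drop it from the notation. Equip $\mathbb R^d$ with the complete metric $\mathfrak g=I+\rho\,Dh^\top Dh$. Consider the diffusion with generator and carré du champ
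$$\mathcal Lu=e^V\operatorname{div}(e^{-V}\mathfrak g^{-1}\nabla u),\qquad\Gamma(u)=\nabla u^\top\mathfrak g^{-1}\nabla u\le|\nabla u|^2.$$
It is conservative and reversible for $\mu$. It appears only in the analysis. Bochner's formula (Bakry et al., 2014) reads
$$\tfrac12\mathcal L\Gamma(u)-\Gamma(u,\mathcal Lu)=\|\mathrm{Hess}_{\mathfrak g}u\|_{\mathrm{HS}}^2+\mathrm{Ric}_\mu(\mathrm{grad}\,u,\mathrm{grad}\,u),$$
where $\mathrm{Ric}_\mu$ is the Bakry–Émery tensor.

**Lemma 4** [Curvature]. Write $\mathrm{Ric}_\mu=\nabla^2f+\rho\,Dh^\top Dh+\mathcal R$. The field $\mathcal R$ is $N^C(1+|U|)$-Lipschitz on $\{|x|\le3N\}$. If $q$ is large enough and $c$ is small enough, in terms of $b$ and the exponent of $\eta$, then
$$\mathbb P\big(\|\mathcal R(X)\|>1/4\big)\le3\eta.$$

*Proof.* At $\rho=0$ we have $\mathcal R=0$. Let $\rho>0$. In this proof, set
$$J=D\tilde h,\quad H(\theta)=\nabla^2(\theta\cdot\tilde h),\quad \Sigma=LL^\top/\rho,\quad W=JJ^\top+\Sigma,\quad R=J^\top W^{-1}.$$
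Condition 1 of Assumption 3 implies $\|L^{-1}\|\le N^C$. We have $\mathfrak g=I+J^\top\Sigma^{-1}J$ and $R=\mathfrak g^{-1}J^\top\Sigma^{-1}$.

The Christoffel symbols of $\mathfrak g$ form the field $S$ given by $S[v]=H(R^\top v)$. This field and its first two derivatives are bounded by $N^C$.

With $\ell=\frac12\log\det\mathfrak g$, the coordinate formula for the Ricci tensor is
$$\mathrm{Ric}=\sum_l\partial_lS^l-\nabla^2\ell+S[\nabla\ell]-\mathcal Q,\qquad \mathcal Q[v,v]=\operatorname{tr}\big((R\,\partial_vJ)^2\big).$$
Relative to the Riemannian volume, $\mu$ has potential $V+\ell$. Its covariant Hessian is $\nabla^2(V+\ell)-S[\nabla(V+\ell)]$. Adding the two expressions gives
$$\mathrm{Ric}_\mu=\nabla^2V+\sum_l\partial_lS^l-S[\nabla V]-\mathcal Q.$$

Put $z(x)=L^{-\top}(U-\rho h(x))$. Then
$$\nabla V=\nabla f-J^\top z,\qquad\nabla^2V=\nabla^2f+J^\top\Sigma^{-1}J-H(z).$$
Since $S[J^\top z]-H(z)=-H(W^{-1}\Sigma z)$, we obtain
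$$\mathcal R=\operatorname{div}_fS-\mathcal Q-H(W^{-1}\Sigma z).\tag{4}$$
The Lipschitz bound follows from these formulas and the bounds on $f$, $h$ and $S$.

We bound the three terms of (4) at $x=X$. When $JJ^\top\succeq I$,
$$\|W^{-1}\|\le1,\qquad R^\top R\preceq W^{-1}\preceq I,\qquad0\preceq RJ\preceq I.$$
All matrices below have second moments at most $N^C$. Thus the exceptional events in Assumption 3 contribute at most $N^{-3}$ to each norm $[\![\cdot]\!]$.

*The multiplier term.* The vector $z(X)=-L^{-\top}\lambda$ is independent of $X$ and has covariance $\Sigma^{-1}$. Given $X$, the vector $W^{-1}\Sigma z$ is Gaussian with covariance $W^{-1}\Sigma W^{-1}\preceq I$. Gaussian contraction gives $[\![H(W^{-1}\Sigma z)]\!]\le\sigma+1/N$.

*The quadratic term.* For a unit vector $v$,
$$|\mathcal Q[v,v]|\le\|\partial_vJ\|_F^2=\mathbb E_\gamma|H(\gamma)v|^2.$$
Outside an event of probability $2N^{-q}$ in $X$, the median of $\|H(\gamma)\|$ is at most $\sigma$. The second moment of the norm of a centered Gaussian vector is at most a constant times its squared median. So $\|\mathcal Q\|\le C\sigma^2$ outside an event of probability $3N^{-q}$.

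*The divergence term.* Gaussian contraction gives $\alpha_0\le\sigma+1/N$. Writing a dot for $\partial_{\xi'}$,
$$\dot S[\xi]=H(\dot R^\top\xi)+\dot H(R^\top\xi),\qquad\dot R=(I-RJ)\dot J^\top W^{-1}-R\dot JR.$$
Outside the exceptional event, $\|\dot R\|\le2\beta$. Contraction therefore gives $\alpha_1\le3\beta\sigma+1/N$. By Lemma 3 and the bound $\sigma(\sqrt\kappa+\beta\log N)\le c$, we have $[\![\operatorname{div}_fS]\!]\le1/24$ for $c$ small and $N$ large.

Each term of (4) thus has norm at most $1/12$ with probability at least $1-\eta$. ∎

### A.6 From typical curvature to mixing within a component

Let $Q_t=e^{N\mathcal L_t}$ be the kernel of the diffusion of Appendix A.5 at time $N$. Put $\Delta_t(x,x')=\|Q_t(x,\cdot)-Q_t(x',\cdot)\|$.

**Lemma 5** [Local forgetting]. Under the conditions of Lemma 4, there is $\tau_0=N^{-C}$ such that, for all $t\le n$,
$$\mathbb E\,\Delta_t(X,X+\sqrt{\tau_0}\,\xi)\le N^C\sqrt\eta.$$

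*Proof.* Fix $U$ with $|U|\le N^C$. This excludes an event of probability at most $e^{-N}$. Let
$$\Omega=\{|x|\le2N,\ \|\mathcal R(x)\|\le1/4\},$$
and let $\Omega^r$ be its $r$-neighborhood. By Lemma 4, there is $r=N^{-C}$ such that $\mathrm{Ric}_\mu\succeq\mathfrak g/2$ on $\Omega^{4r}$.

Choose smooth cutoffs $\chi,\vartheta$ with values in $[0,1]$, whose first two derivatives are bounded by $N^C$. Take $\chi=1$ on $\Omega^{2r}$, with support in $\Omega^{3r}$. Take $\vartheta=0$ near $\Omega$, and $\vartheta=1$ outside $\Omega^r$.

Let $u_s=e^{s\mathcal L}\varphi$, with $\varphi\in C_c^\infty$ and $|\varphi|\le1$. Put $\mathcal H=\mathcal L-\partial_s$. Bochner's formula and Young's inequality give
$$\mathcal H(\chi^2\Gamma(u))\ge\chi^2\Gamma(u)-\big(8\Gamma(\chi)+|\mathcal L\chi^2|\big)\Gamma(u),$$
$$\mathcal H(\vartheta^2u^2)\ge\vartheta^2\Gamma(u)-16\Gamma(\vartheta)-|\mathcal L\vartheta^2|.$$
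The derivatives of $\chi$ vanish wherever $\vartheta<1$. For a suitable $C_1=C_1(b)$, the function $F=\chi^2\Gamma(u)+N^{C_1}\vartheta^2u^2$ therefore satisfies
$$\mathcal HF\ge F-N^C1_{\Omega^c}.$$

The function $F$ is bounded for $s\in[0,N]$. Itô's formula gives, for $0<s<1$,
$$F_N\le e^{-(N-s)}e^{(N-s)\mathcal L}F_s+N^C\int_0^Ne^{s'\mathcal L}1_{\Omega^c}\,ds'.$$
Average over $s\in(0,1)$, using
$$2\int_0^Ne^{(N-s)\mathcal L}\Gamma(u_s)\,ds=e^{N\mathcal L}\varphi^2-u_N^2\le1.$$
We obtain $\Gamma(Q\varphi)\le\psi^2$ on $\Omega^{2r}$. Here $\psi$ does not depend on $\varphi$, and $\mu(\psi^2)\le N^C(e^{-N}+\mu(\Omega^c))$.

Choose $r'=N^{-C}\le r$ so that, for $x\in\Omega$ and $|v|\le r'$, the segment from $x$ to $x+v$ has $\mathfrak g$-speed at most $1$ and $\mu$ varies along it by a factor at most $2$. Then $\Delta(x,x+v)\le\int_0^1\psi(x+sv)\,ds$. Consequently,
$$\int\Delta(x,x+v)\,\mu(dx)\le2\mu(\psi)+2\mu(\Omega^c).$$
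Take $v=\sqrt{\tau_0}\,\xi$ with $\sqrt{\tau_0}=r'/N$. Average over $U$, noting that (1) and Lemma 4 give $\mathbb E\mu(\Omega^c)\le4\eta$. ∎

**Lemma 6** [Comparison with Gaussian steps]. Let $\Psi,\bar\Psi$ be bounded measurable maps into a separable Hilbert space. For every $\tau>0$,
$$\iint|\Psi(x)-\Psi(x')|^2\,\mu_t(dx)Q_t(x,dx')\le6\Big(1+\frac N\tau\Big)\int\mathbb E_\xi|\Psi(x)-\bar\Psi(x+\sqrt\tau\xi)|^2\,\mu_t(dx).$$

*Proof.* Let $I$ be the integral on the right, and put $\Psi_\tau(x)=\mathbb E\bar\Psi(x+\sqrt\tau\xi)$. Jensen's inequality gives $\mu_t(|\Psi-\Psi_\tau|^2)\le I$. Moreover,
$$\partial_l\Psi_\tau(x)=\tau^{-1/2}\,\mathbb E\big[(\bar\Psi(x+\sqrt\tau\xi)-\Psi(x))\xi_l\big],$$
so Bessel's inequality gives $\mu_t(\sum_l|\partial_l\Psi_\tau|^2)\le I/\tau$.

By the spectral theorem and $\Gamma\le|\nabla\cdot|^2$, the mean squared increment of $\Psi_\tau$ under $Q_t$ is at most $2NI/\tau$. Combine the three increments. ∎

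**Lemma 7** [Global forgetting]. Under the conditions of Lemma 4, for all $t\le n$,
$$\mathbb E\|Q_t(X,\cdot)-\mu_t\|\le N^C\sqrt\eta.$$

*Proof.* Put $\pi_0=p$, $\pi_t=pQ_1\cdots Q_t$ and $d_t=\mathbb E\|\pi_t-Q_t(X,\cdot)\|$.

At $t=0$ the curvature is at least $1$ everywhere. The Bakry–Émery gradient estimate then gives $|\nabla Q_0\varphi|^2\le(e^{2N}-1)^{-1}$ for $|\varphi|\le1$. Hence $d_0\le N^Ce^{-N}$.

Since $Q_t$ contracts total variation,
$$d_t\le d_{t-1}+\mathbb E\iint\Delta_t(x,x')\,\mu_t(dx)Q_{t-1}(x,dx').$$
For $a$ large, we have $1/2\le\mu_t/\mu_{t-1}\le2$ everywhere, except with probability $e^{-N}$. This holds because $h$ is bounded and $\delta=N^{-a}$.

Also $\Delta_t(x,x')=|\Psi(x)-\Psi(x')|^2$, where $\Psi(x)\in L^2(\mathbb R^d\times\mathbb R_+)$ is the indicator of the region under the density of $Q_t(x,\cdot)$.

Replace $\mu_t$ by $2\mu_{t-1}$. Apply Lemma 6 at stage $t-1$, with $\bar\Psi=\Psi$ and $\tau=\tau_0$. Then replace $\mu_{t-1}$ by $2\mu_t$ and apply Lemma 5. This gives $d_t\le d_{t-1}+N^C\sqrt\eta$, and hence $d_t\le N^C\sqrt\eta$ for $t\le n$.

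Finally, $\pi_t$ is determined by $U_1,\dots,U_t$. By (1) and invariance, the conditional mean of $Q_t(X,\cdot)$ given these variables is $\mu_t$. Therefore $\mathbb E\|\pi_t-\mu_t\|\le d_t$. The triangle inequality finishes the proof. ∎

### A.7 Proof of Theorem 3

Return to the mixture, and fix $t$ and $U_t$. Write $\mu=\sum_j\omega_j\mu^j$, where $\mu^j\propto p_je^{-\phi_t}$ and $\omega_j$ is the posterior probability of component $j$. Let $Q^j$ be the kernel of Appendix A.6 for $\mu^j$, and put
$$\epsilon=\sum_j\omega_j\int\|Q^j(x,\cdot)-\mu^j\|\,\mu^j(dx).$$
Given that $X$ comes from component $j$, the data follow the model with prior $p_j$. By Lemma 7, we can choose $\eta$, and then $q$ and $c$, so that $\mathbb E\epsilon\le N^{-2D-1}$.

Run the split kernel $G$ of the full mixture from stationarity:
$$x_0\to u_0\to x_1\to u_1\to\cdots.$$
Data processing for mutual information gives
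$$I(x_0;x_s\mid u_s)\le I(x_0;x_s)-I(x_0;x_{s+1}).$$
The Gaussian channel bound gives
$$I(x_0;x_1)\le I(x_0;u_0)\le I_*:=\frac d2\log\Big(1+\frac{\mu(|x|^2)}{d\tau}\Big).$$
So there is $1\le s\le T$ with $I(x_0;x_s\mid u_s)\le I_*/T$.

By reversibility, the law of $x_0$ given $x_s=x$ is $G^s(x,\cdot)$. Let $\Psi(x)\in L^2(\mathbb R^d)$ be the square root of its density. Let $\bar\Psi(u)$ be the square root of the density of $x_0$ given $u_s=u$. Since relative entropy dominates squared Hellinger distance,
$$\sum_j\omega_j\int\mathbb E_\xi|\Psi(x)-\bar\Psi(x+\sqrt\tau\xi)|^2\,\mu^j(dx)\le I_*/T.$$

Apply Lemma 6 to each component. Then replace $Q^j(x,\cdot)$ by $\mu^j$, using $0\le|\Psi(x)-\Psi(x')|^2\le2$. This yields
$$\sum_j\omega_j\iint|\Psi(x)-\Psi(x')|^2\,\mu^j(dx)\mu^j(dx')\le\frac{12NI_*}{T\tau}+\epsilon.$$

We have $\|G^T(x,\cdot)-G^T(x',\cdot)\|\le\|G^s(x,\cdot)-G^s(x',\cdot)\|\le2|\Psi(x)-\Psi(x')|$. Hence
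$$\sum_j\omega_j\int\|G^T(x,\cdot)-\mu^jG^T\|\,\mu^j(dx)\le2\sqrt{\frac{12NI_*}{T\tau}+\epsilon}.$$

If $\omega_j\ge1/\Lambda$, then $\mu^jG^T\le\Lambda\mu G^T=\Lambda\mu$. For such $j$, the integrand bounds $\|(G^T(x,\cdot)-\Lambda\mu)_+\|$. The remaining components have total weight at most $k/\Lambda$.

Average over $U_t$ with Jensen's inequality, using $\mathbb EI_*\le CN\log(1/\tau)$. ∎

### A.8 Proof of Theorem 4

Let $C_0$ be an integer at least as large as the constants in Theorems 2 and 3. Take
$$D=C_0+2,\qquad\Lambda=N^{C_0+3},\qquad M=N^{2C_0+4}\Lambda,$$
and take $q,c$ from Theorem 3. For a large integer $E=E(b)$, put $\tau=N^{-2E}$ and $T=N^{3E}$, and require $\varepsilon_0\le N^{-E}$.

Then $T\tau=N^E$ and $T\tau(\tau+\varepsilon_0^2)\le2N^{-E}$. Every term in Theorem 2 is $O(N^{-2})$, so $\mathcal E\le1/N$ for large $N$. The algorithm performs $nMT\le N^C$ Langevin steps. ∎

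### A.9 Proof of Proposition 2

We use the following bound of Tropp (2012). Let $F$ be a centered Gaussian $d_1\times d_2$ matrix, and put $v=\max(\|\mathbb EFF^\top\|,\|\mathbb EF^\top F\|)$. Then
$$\mathbb P(\|F\|\ge r)\le(d_1+d_2)e^{-r^2/2v}.$$
Below, constants may depend on $q$. Each bound holds with a failure probability equal to a sufficiently small power of $1/N$.

Let $B(\xi)$ be the matrix with rows $(A_i\xi)^\top$. Then $D\tilde h(X)=\bar J+B(X-\mathbb EX)$. We have
$$\mathbb EB(\xi)^\top B(\xi)=\sum_iA_i^2,\qquad\mathbb E|B(\xi)^\top\theta|^2=\|A(\theta)\|_F^2\le\kappa|\theta|^2.$$
The Gaussian matrix bound gives
$$\|A(\gamma)\|\le C\varsigma\sqrt{\log N},\qquad\|B(\xi)\|\le C\sqrt{\kappa\log N},\qquad\|B(\xi)\bar J^\top\|\le C\varsigma\sqrt{\log N}.$$

Next, given $\xi'$, the matrix $B(\xi)B(\xi')^\top$ is Gaussian, with
$$v\le\varsigma^2\|B(\xi')\|^2+\max_{|\theta|=1}\|B(\xi')A(\theta)\|_F^2.$$
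The last maximum is the squared norm of the Gaussian linear map $\theta\mapsto B(\xi')A(\theta)$. We bound its two variance parameters. First, for $|\theta|=1$,
$$\mathbb E\|B(\xi')A(\theta)\|_F^2=\operatorname{tr}\Big(A(\theta)^2\sum_iA_i^2\Big)\le\kappa\varsigma^2.$$
Second, for a matrix with rows $z_i$ and unit Frobenius norm, the adjoint map has expected squared norm
$$\sum_l\Big|\sum_iA_iA_lz_i\Big|^2\le\varsigma^2\sum_{l,i}|A_lz_i|^2\le\varsigma^4.$$
Thus $v\le C\kappa\varsigma^2\log N$, and $\|B(\xi)B(\xi')^\top\|\le C\sqrt\kappa\,\varsigma\log N$.

Take $\eta=N^{-q}/2$ in the norm $[\![\cdot]\!]$. Two applications of Lemma 2 give
$$[\![D\tilde h\,D\tilde h^\top-I]\!]\le\pi[\![B(\xi)\bar J^\top]\!]+\frac{\pi^2}2[\![B(\xi)B(\xi')^\top]\!]\le C\sqrt\kappa\,\varsigma\log N+\frac1N.$$
For $c'$ small, it follows that $D\tilde h\,D\tilde h^\top\succeq I/4$ with probability at least $1-\eta$.

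The third derivatives of $\tilde h$ vanish. So Assumption 3 holds for $2\tilde h$, with $\sigma=C\varsigma\sqrt{\log N}$ and $\beta=C\sqrt{\kappa\log N}$, because
$$\sigma(\sqrt\kappa+\beta\log N)\le C\sqrt\kappa\,\varsigma\log^2N\le c.\qquad∎$$
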